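# Marginal Approximate Bayesian Computation without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of approximate Bayesian computation (ABC) rises steeply with the number $p$ of unknown parameters. Martin, McCabe, Maneesoonthorn and Robert (2014) proposed to avoid this in state space models by matching one scalar auxiliary score for each parameter, and left open the effect of error in the auxiliary model. We show that such error can make scalar matching inconsistent, but that the curse of dimensionality can still be removed. The auxiliary model need only reproduce the response of the summaries to the parameters with relative error below one. For smooth simulators, sample size $T$ and $p\le T^\alpha$ with any $\alpha<1$, a simulation-based procedure then recovers each low-dimensional marginal of the ABC posterior given all $p$ summaries. Accuracy is in total variation, on average over the prior predictive distribution. The number of simulated data sets does not depend on $p$. It is $O(\log T)$ for models with bounded derivatives and polylogarithmic in $T$ more generally. The distance to the exact marginal posterior is controlled by the square root of the relative information lost by the summaries. Lower bounds show that order $\log T$ simulations are necessary, and that order $p$ are necessary without an auxiliary model.

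*Keywords:* Likelihood-free methods, state space models, marginal posterior, high-dimensional inference, indirect inference, bootstrap chain.

*JEL Classification:* C11, C15, C32

## 1 Introduction

ABC replaces evaluation of the likelihood with a comparison between summaries of observed and simulated data. Its best-known weakness is dimension. At least one summary is needed per parameter, and the accuracy of the comparison deteriorates quickly as summaries are added (Blum, 2010; Barber *et al.*, 2015). One response is to estimate each marginal posterior separately, from a few summaries chosen for the purpose (Nott *et al.*, 2014).

Martin *et al.* (2014) gave this idea a definite form for state space models (SSMs). They take a tractable auxiliary model whose parameters correspond one-to-one with those of the true model, integrate all but one parameter out of its likelihood, and match on the resulting scalar score. Their numerical results are excellent when the auxiliary model is exact and mixed when it is not. They leave three questions unanswered:

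1. What is the trade-off between the gain from marginalization and the loss from an inaccurate auxiliary model?
2. Can a scalar statistic retain the information that the full summary vector holds about one parameter?
3. In what sense does an accurate auxiliary model yield nearly exact inference? (The later version, Martin *et al.*, 2019, expressly leaves this informal.)

The large-sample theory of ABC developed since then keeps the dimension fixed (Frazier *et al.*, 2018; Li and Fearnhead, 2018). Drovandi *et al.* (2024) observed that marginal matching can be inaccurate, and proposed a pilot run on all the summaries. Clarté *et al.* (2021) embed low-dimensional matches in a Gibbs sampler. Regression adjustment and synthetic likelihood, in their standard forms, estimate a $p\times p$ matrix and so need more than $p$ simulations. We know of no result that recovers marginal posteriors with a simulation budget independent of $p$.

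This paper provides one, and answers the three questions. Scalar matching as proposed can be inconsistent, however small the auxiliary error. Yet the one-to-one correspondence between parameters is precisely what makes a dimension-free method possible. If the auxiliary model has relative error $\rho<1$, then a multiple of $\log T/\log(1/\rho)$ simulations reproduces the marginals that joint ABC would deliver with unlimited computing time (Theorem 1). Two scalars per parameter carry all the relevant information. The remaining distance to the exact posterior is governed by a relative information loss, with no factor that grows with $p$ or $T$ (Theorem 2). The logarithmic cost is optimal, and becomes at least linear in $p$ if the auxiliary model is removed (Theorem 3). These results allow $p$ to be almost as large as $T$. By comparison, the usual Gaussian approximation to a joint posterior generally needs $p^2\ll T$, even when the likelihood is available (Katsevich, 2023).

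Several ingredients are borrowed. The inner iteration of our procedure is the iterative bootstrap of Kuk (1995); see also Guerrier *et al.* (2019). The outer correction is the iterated bootstrap (Hall and Martin, 1988). We analyse it in the manner of Koltchinskii and Zhilova (2021) and Koltchinskii (2022), who obtain frequentist results for $p\le T^\alpha$ starting from a consistent estimator. Integration by parts along a vector field under the prior appears in Gill and Levit (1995). Our use of Gaussian calculus follows Chatterjee (2009) and Nourdin *et al.* (2014), and one lower bound uses a change of measure in the spirit of Simchowitz *et al.* (2018). What is new is the approximation of marginal ABC posteriors in this range of dimensions, from an inconsistent auxiliary estimator and at the optimal order of simulation cost.

Section 2 sets out the problem and the failure of scalar matching. Section 3 gives the procedure and the main theorems. Section 4 verifies the conditions for non-linear SSMs, Section 5 proves the lower bounds, and Section 6 concludes. The Appendix analyses the simulation steps.

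## 2 Marginal ABC in State Space Models

### 2.1 Outline of the setting

Consider the model
$$y_t=\mathsf h(x_t,e_t,\phi),\qquad x_t=\mathsf k(x_{t-1},v_t,\phi),\qquad t=1,\dots,T,$$
where $\phi\in\mathbb R^p$ has prior density $\pi$. The dimensions of $y_t$ and $x_t$ are unrestricted. We write all innovations as functions of one standard Gaussian vector $\omega$.

Let $\eta(\mathbf y)\in\mathbb R^p$ be a summary with one component per parameter. The leading case is $\eta(\mathbf y)=\beta_0+HS(\mathbf y;\beta_0)$. Here $S$ is the score of an auxiliary model, $\beta_0$ is a fixed value of its parameter, and $H$ is a fixed matrix, such as the inverse auxiliary information. For data generated at $\phi$ we write the summary as $\eta(\phi,\omega)$. Its mean $b(\phi)=\mathbb E\,\eta(\phi,\omega)$ is the *binding function*.

Our benchmark is joint ABC in the calibrated, or noisy, form of Fearnhead and Prangle (2012). Put
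$$s=\eta(\mathbf y)+\varepsilon G,\qquad G\sim N(0,I_p),\qquad \varepsilon=\gamma T^{-1/2},\quad 0<\gamma\le1 .$$
Draw $\phi$ from the prior, simulate $\mathbf z$, and accept with probability $\exp\{-|\eta(\mathbf z)-s|^2/2\varepsilon^2\}$. Accepted draws follow the partial posterior $p(\phi|s)$ exactly. The tolerance is small relative to sampling error when $\gamma$ is small.

The object of interest is $\theta=P\phi$, where $P$ has a fixed number $r$ of orthonormal rows. A single coordinate of $\phi$ is the main example.

### 2.2 Lack of consistency of the marginal score

Take the multivariate linear Gaussian model
$$y_t=x_t+e_t,\qquad x_t=\phi+Ax_{t-1}+v_t,$$
in its stationary regime, with standard Gaussian errors, $\|A\|<1$ and $\phi\sim N(0,I_p)$. Let the auxiliary model have intercept $\beta$ and ignore the coupling between series, replacing $A$ by $\rho_0I$ with $|\rho_0|<1$.

The auxiliary likelihood factorizes over series. Its integrated score for $\beta_j$ is a multiple of $\hat\beta_j(\mathbf z)-\beta_j$, where $\hat\beta_j$ is $1-\rho_0$ times the generalized least squares mean of series $j$. Under the true model,
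$$\hat\beta(\mathbf z)=B\phi+\text{noise},\qquad B=(1-\rho_0)(I-A)^{-1},$$
and the law of the noise does not involve $\phi$. Since $B$ is invertible, the joint summary identifies $\phi$.

Marginal matching, however, accepts with a probability that depends on $\phi$ only through $(B\phi)_j$. Its output is therefore a mixture of the prior conditional laws of $\phi_j$ given $(B\phi)_j$. These are Gaussian with variance
$$1-B_{jj}^2\Big/\sum\nolimits_kB_{jk}^2 .$$
This is positive whenever row $j$ of $B$ has a non-zero off-diagonal entry. It is the same for every $T$ and every tolerance, so the method is inconsistent. The binding function must be inverted before a single coordinate is isolated. The difficulty is to do so without estimating its $p\times p$ derivative.

## 3 Auxiliary model-based marginal inference

### 3.1 Regularity conditions

We consider a sequence of models indexed by $T$, with $1\le p\le T^\alpha$ for a fixed $\alpha<1$, and set
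$$\delta=(p/T)^{1/2}.$$
From now on $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a multilinear map, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Derivatives in $\phi$ and $\omega$ are denoted by $D$ and $D_\omega$. For a random field $X$ on $\mathbb R^p$ put
$$[X]_{i,q}=\sup\big\|D^iX(\phi)[u_1,\dots,u_i]\big\|_q ,$$
where the supremum is over $\phi$ and non-random unit vectors $u_1,\dots,u_i$.

Let $L=L_T\ge1$ be bounded by a power of $\log T$. We write $X\lesssim Y$ if $X\le CL^CY$ for all large $T$. The constant $C$ may depend on $\alpha$, $\rho$, $r$, the orders $i,q$ and the constants in the conditions below. It does not depend on $T$, $p$ or the dimension of the state.

**(A1)** For a known $\rho\in(0,1)$ and all $\phi$, $|I-Db(\phi)|\le\rho$ and $|b(\phi)-\phi|\le T$.

**(A2)** $\eta(\phi,\omega)$ is smooth, and for all $i\ge0$ and $q\ge2$,
$$[\eta]_{i+1,q}\lesssim1,\qquad [D_\omega\eta]_{i,q}\lesssim T^{-1/2},\qquad [D^2_\omega\eta]_{0,q}\lesssim T^{-1}.$$

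**(A3)** $T\operatorname{Cov}_\phi(\eta)\succeq L^{-1}I$ for all $\phi$.

**(A4)** $\pi$ is twice continuously differentiable on $\mathbb R^p$, with integrable first and second derivatives, and $\mathbb E_\pi\,\lambda_{\max}(-D^2\log\pi)_+\lesssim p$.

Condition (A1) is the only demand on the accuracy of the auxiliary model, and it does not require that accuracy to improve with $T$. If $Db$ is bounded and its symmetric part is uniformly positive definite, the first inequality holds after multiplying $\eta$ by a small constant. Condition (A2) says that $\eta$ behaves like a smooth time average; see Section 4. Condition (A4) covers $N(0,\sigma^2I)$ priors with $\sigma^2\ge1/p$, and products of Beta$(a,a)$ priors with $a>3$.

It suffices that (A1)–(A3) hold on a box $\Phi$ containing a smaller box $\Phi_0$ with a fixed margin. Choose a smooth coordinatewise map $\chi:\mathbb R^p\to\Phi$ with bounded derivatives, $|D\chi|\le1$, and $\chi(\phi)=\phi$ on $\Phi_0$. The modified simulator $\phi-\chi(\phi)+\eta(\chi(\phi),\omega)$ satisfies the conditions everywhere. Nothing else changes if the prior is supported on $\Phi_0$. Otherwise the joint laws of $(\phi,s)$ differ by at most $\pi(\Phi_0^c)$, which adds at most $3\pi(\Phi_0^c)$ to the bound in Theorem 1.

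### 3.2 Simulation-based implementation

Let $Z(\phi)=\eta(\phi,\omega)+\varepsilon G$ denote one simulated summary. Every call uses fresh random numbers. Set
$$n=\lceil3\log T/\log(1/\rho)\rceil,\qquad K=\lceil1/(1-\alpha)\rceil .$$
For $z\in\mathbb R^p$, the *inversion* $J(z)$ is the random point $\phi_n$ produced by
$$\phi_0=z,\qquad \phi_{k+1}=\phi_k+z-Z(\phi_k).$$
The procedure is as follows.

**Step 1.** Compute $\phi^{(0)}=J(s)$ and $\phi^{(k)}=J(Z(\phi^{(k-1)}))$ for $k=1,\dots,K$. Form
$$\sum_{k=0}^K(-1)^k\binom{K+1}{k+1}\phi^{(k)} .$$

**Step 2.** Repeat Step 1 independently $R$ times, and call the average $\tilde\phi$.

**Step 3.** Compute $\hat\phi=J(s)$. Simulate $Z_1$ and $Z_2$ at $\hat\phi$. Evaluate $J(Z_1)-J(Z_2)$ twice, with independent inversions, obtaining $\Delta$ and $\Delta_*$. Keeping $\hat\phi$ fixed, average $(\Delta\Delta_*'+\Delta_*\Delta')/4$ over $R$ repetitions to obtain $\hat V$.

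**Step 4.** Report $\hat N=N(P\tilde\phi,\,P\hat VP')$.

If $P\hat VP'$ is not positive definite, we count the total variation error as one. The procedure uses at most
$$R(K+6)(n+1)$$
simulated data sets. It needs no likelihood, derivatives or common random numbers, and the same simulations serve every choice of $P$.

Step 1 cannot be replaced by exact inversion of $b$. For example, let $\eta\sim N(b(\phi),I/T)$ and $\phi\sim N(0,I/p)$, with $b_1=\phi_1+\rho(1+|\phi_{-1}|^2)^{1/2}$ and $b_{-1}=\phi_{-1}$. Then $|\eta_{-1}|^2-|\phi_{-1}|^2=(p-1)/T+O_P(T^{-1/2})$. The solution of $b(\phi)=\eta$ thus misses $\phi_1$ by an amount of order $p/T$, which is many posterior standard deviations when $p\gg T^{1/2}$.

### 3.3 Theoretical properties

Write $Z(\phi)=b(\phi)+\xi(\phi)$, and define
$$\Sigma(\phi)=T\operatorname{Cov}\xi(\phi),\qquad \Gamma(\phi)=\{P(Db(\phi))^{-1}\}',\qquad V(\phi)=\Gamma'\Sigma\Gamma .$$
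Let $\lambda^-$ and $\lambda^+$ be the infimum and supremum, over $\phi$, of the eigenvalues of $V(\phi)$. In both theorems the expectation is over $\phi\sim\pi$, the data and the simulations. Total variation is normalized to lie in $[0,1]$.

**Theorem 1.** *Under (A1)–(A4), uniformly in $P$, $R\ge1$ and $0<\gamma\le1$,*
$$\mathbb E\,\big\|p(\theta|s)-\hat N\big\|_{TV}\lesssim\frac1\gamma\sqrt{\frac pT}+\frac1{\sqrt R}.$$

Taking $\gamma=\delta^{1/2}$ makes both the relative tolerance and the first term vanish. If $L$ is bounded, any prescribed accuracy is then attained for large $T$ with $O(\log T)$ simulations.

**Theorem 2.** *Assume (A1)–(A4), and run the procedure with $\varepsilon=0$. Suppose that $p(\mathbf y|\phi)$ is continuously differentiable in $\phi$, and that its score $U$ satisfies $\mathbb E_\phi U=0$ and $\mathbb E_\phi[\eta U']=Db$. Let $\kappa(\phi)\ge0$ satisfy*
$$\mathbb E_\phi[UU']\preceq\{1+\kappa(\phi)\}\,T\,(Db)'\Sigma^{-1}Db .$$
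*Then, for large $T$,*
$$\mathbb E\,\big\|p(\theta|\mathbf y)-\hat N\big\|_{TV}\le\frac12\Big(\frac{r\lambda^+}{\lambda^-}\,\mathbb E_\pi\kappa\Big)^{1/2}+CL^C\Big(\sqrt{\frac pT}+\frac1{\sqrt R}\Big).$$

The matrix $T(Db)'\Sigma^{-1}Db$ is the sandwich information of the summaries, so $\kappa$ is their relative information loss. The restriction on $p$ is close to necessary for a procedure that does not use the prior. If $y_t\sim N(\phi,I)$ and $\phi\sim N(0,I/p)$, the posterior variance is $1/(T+p)$, and the prior cannot be ignored unless $p/T\to0$.

We now prove the theorems. The Gaussian Poincaré inequality states that, for $q\ge2$ and a locally Lipschitz real function $f$ of a standard Gaussian vector,
$$\|f-\mathbb Ef\|_q\le C_q\|\nabla f\|_q .\tag{1}$$
We apply it to scalar projections of $\xi$ and its derivatives, and then sum over the $p$ coordinates. For unit vectors $u$ and all $i\ge0$, this gives
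$$[u'\xi]_{i,q}\lesssim T^{-1/2},\qquad[\xi]_{i,q}\lesssim\delta .\tag{2}$$
The moment bounds in (A2) justify differentiation under expectations here and below.

By (A1), $b$ is a bijection and $|(Db)^{-1}|\le1/(1-\rho)$. With (A2), (A3) and (2), it follows that $\Sigma$, $\Gamma$, $V$, $V^{-1}$, all their derivatives, and all derivatives of $b^{-1}$ have norms $\lesssim1$.

The following description of Steps 1–3 is proved in the Appendix. It holds for $0\le\gamma\le1$.

**Proposition 1.** *There is a non-random function $m:\mathbb R^p\to\mathbb R^r$ such that, uniformly in the true value $\phi$, with $s=b(\phi)+\xi$,*
$$\|m(s)-\theta-\Gamma(\phi)'\xi\|_q\lesssim\delta T^{-1/2},$$
$$\|P\tilde\phi-m(s)\|_2\lesssim(RT)^{-1/2},\qquad\|TP\hat VP'-V(\phi)\|_2\lesssim\delta+R^{-1/2}.$$

Put $V_s=V(b^{-1}(s))$ and $N_s=N(m(s),V_s/T)$. By (2), $\|V_s-V(\phi)\|_q\lesssim\delta$. The total variation distance between two $r$-dimensional Gaussian laws is at most $C_r$ times the sum of the standardized differences of their means and covariances. Hence
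$$\mathbb E\|N_s-\hat N\|_{TV}\lesssim\delta+R^{-1/2}.\tag{3}$$
Proposition 1, (2) and Hölder's inequality also give
$$\big\|TV(\phi)^{-1}\Gamma(\phi)'\xi-TV_s^{-1}\{m(s)-\theta\}\big\|_2\lesssim\delta\sqrt T.\tag{4}$$

It remains to compare the posteriors with $N_s$. We do this through their gradients in $\theta$, which avoids any approximation of the joint posterior.

**Lemma 1.** *Let $Y$ be $s$, or $\mathbf y$ when $\varepsilon=0$. Suppose that a square-integrable random vector $\zeta\in\mathbb R^r$ satisfies*
$$\mathbb E\,\nabla_\theta\Psi(\theta,Y)=-\mathbb E[\Psi(\theta,Y)\zeta]$$
*for all smooth, compactly supported $\Psi$. Then*
$$\mathbb E\|p(\theta|Y)-N_s\|_{TV}\le\tfrac12(\lambda^+/T)^{1/2}\,\big\|\zeta-TV_s^{-1}\{m(s)-\theta\}\big\|_2 .$$

*Proof.* The hypothesis says that $p(\theta|Y)$ is weakly differentiable in $\theta$, with $\nabla\log p(\theta|Y)=\mathbb E[\zeta|\theta,Y]$. The logarithmic Sobolev inequality of Gross (1975) states that, for a weakly differentiable density $f$,
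$$\mathrm{KL}\{f\,\|\,N(\mu,\Omega)\}\le\tfrac12|\Omega|\int|\nabla\log f+\Omega^{-1}(\theta-\mu)|^2f\,d\theta .$$
Apply it given $Y$, with $\mu=m(s)$ and $\Omega=V_s/T$. Pinsker's and Jensen's inequalities complete the proof. ∎

Fix $l\le r$, let $\iota_l$ be the $l$th coordinate vector of $\mathbb R^r$, and define
$$a(\phi)=\Gamma V^{-1}\iota_l,\qquad\nu(\phi)=(Db)^{-1}\Sigma a,\qquad\Lambda=-\operatorname{div}(\pi\nu)/\pi .$$
Then $P\nu=\iota_l$ and $Db\,\nu=\Sigma a$, while $Ta'\xi$ is the $l$th coordinate of the first term in (4). The field $\nu$ and its derivatives have norms $\lesssim1$. Although the divergence is a sum of $p$ terms, $\Lambda$ is only of order $\sqrt p$.

**Lemma 2.** $\|\Lambda\|_2\lesssim\sqrt p=\delta\sqrt T$.

*Proof.* On $\{\pi>0\}$,
$$\pi\Lambda^2=\pi(\operatorname{div}\nu)^2+2(\operatorname{div}\nu)\,\nu'\nabla\pi+\nu'(D^2\pi)\nu+\pi\,\nu'(-D^2\log\pi)\nu .$$
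The derivatives of $\pi$ vanish almost everywhere on $\{\pi=0\}$. Integrating by parts, the second term contributes
$$-2\mathbb E_\pi[(\operatorname{div}\nu)^2+\nu'\nabla\operatorname{div}\nu],$$
and the third contributes
$$\mathbb E_\pi[(\operatorname{div}\nu)^2+\operatorname{tr}\{(D\nu)^2\}+2\nu'\nabla\operatorname{div}\nu].$$
Therefore
$$\mathbb E\Lambda^2=\mathbb E_\pi\operatorname{tr}\{(D\nu)^2\}+\mathbb E_\pi[\nu'(-D^2\log\pi)\nu].$$
The first term is at most $p\sup|D\nu|^2$, and (A4) bounds the second. ∎

*Proof of Theorem 1.* We integrate by parts in $\phi$, in $(\omega,G)$, and finally in $G$ alone.

First hold $(\omega,G)$ fixed, and differentiate $\Psi(P\phi,b(\phi)+\xi(\phi))$ along $\nu$. Integration by parts under the prior gives
$$\mathbb E\,\partial_{\theta_l}\Psi+\mathbb E[(\Sigma a+D\xi\,\nu)'\nabla_s\Psi]=\mathbb E[\Psi\Lambda].\tag{5}$$

Next hold $\phi$ fixed. Let $X$ be standard Gaussian, let $X^*$ be an independent copy, and put $X^t=tX+(1-t^2)^{1/2}X^*$. The Gaussian covariance identity states that
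$$\operatorname{Cov}\{f(X),g(X)\}=\int_0^1\mathbb E[\nabla f(X^t)'\nabla g(X)]\,dt$$
whenever $f$, $g$ and their gradients are square-integrable. With $X=(\omega,G)$, $f=Ta'\xi$ and $g=\Psi$, it gives
$$\mathbb E[Ta'\xi\,\Psi]=\mathbb E[\tau'\nabla_s\Psi],\qquad\tau=\gamma^2a+T\int_0^1\mathbb E^*\big[D_\omega\eta(\omega)\,D_\omega\eta(\omega^t)'\big]a\,dt,\tag{6}$$
where $\mathbb E^*$ integrates over $\omega^*$. Taking instead $g$ to be a coordinate of $\xi$ shows that $\mathbb E_\phi\tau=\Sigma a$.

The $\omega$-gradient of each coordinate of $\tau$ is an average of terms bounded by $T|a|\,|D^2_\omega\eta|\,|D_\omega\eta|$, with the two derivatives evaluated at $\omega$ and $\omega^t$ in some order. Both arguments are standard Gaussian. By (A2) and Hölder's inequality, this gradient has $L^2$ norm $\lesssim T^{-1/2}$. Applying (1) to each of the $p$ coordinates yields
$$\|\tau-\Sigma a\|_2\lesssim\delta .$$

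Finally, put $w=D\xi\,\nu-(\tau-\Sigma a)$. By (2) and the last display, $\|w\|_2\lesssim\delta$. Since $w$ does not depend on $G$,
$$\mathbb E[w'\nabla_s\Psi]=\mathbb E[\Psi\,w'G]/\varepsilon,\qquad\|w'G\|_2=\|w\|_2 .$$
Together with (5) and (6), this shows that the hypothesis of Lemma 1 holds with
$$\zeta_l=Ta'\xi-\Lambda+w'G/\varepsilon .$$
The last two terms have $L^2$ norm $\lesssim\delta\sqrt T/\gamma$. Lemma 1 and (4) now give
$$\mathbb E\|p(\theta|s)-N_s\|_{TV}\lesssim\delta/\gamma,\tag{7}$$
and (3) completes the proof. ∎

*Proof of Theorem 2.* We may assume that $\mathbb E_\pi\kappa<\infty$. Hold $\mathbf y$ fixed, and integrate by parts along $\nu$ against $\pi(\phi)p(\mathbf y|\phi)$. This gives the hypothesis of Lemma 1 with $\zeta_l=\nu'U-\Lambda$.

Since $Db\,\nu=\Sigma a$, we have
$$\mathbb E_\phi[(\nu'U)(Ta'\xi)]=\mathbb E_\phi(Ta'\xi)^2=Ta'\Sigma a,\qquad\mathbb E_\phi(\nu'U)^2\le(1+\kappa)Ta'\Sigma a .$$
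Consequently
$$\mathbb E_\phi(\nu'U-Ta'\xi)^2\le\kappa Ta'\Sigma a=\kappa T(V^{-1})_{ll}\le\kappa T/\lambda^- .$$
Sum over $l$, and apply Lemmas 1 and 2 together with (3) and (4). ∎

Inequality (7) answers the second question of the Introduction. The law $N_s$ depends on $s$ only through $m(s)$ and $V_s$. By convexity of total variation, (7) remains true when the posterior is conditioned on this pair alone. For a scalar parameter, two scalars are therefore asymptotically as informative as all $p$ summaries.

## 4 The conditions for the general non-linear SSM

An auxiliary score is typically a time average of a function of the data, an auxiliary filter and the derivative of that filter. Appending all of these to the latent state gives a system
$$X_t=\mathsf k_t(X_{t-1},\omega_t,\phi),\qquad\eta=T^{-1}\sum_{t=1}^T\psi_t(X_t),$$
with $X_0$ fixed and $X_t$ of any dimension.

**Proposition 2.** *Let $\mathsf k_t$ and $\psi_t$ be smooth. Suppose that there are $\lambda<1$ and random variables $M_i=M_i(\phi,\omega)$, with $\sup_\phi\|M_i\|_q\lesssim1$ for all $i$ and $q$, such that along the simulated path:*

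*(i) every product of $j\ge0$ consecutive Jacobians $\partial_X\mathsf k_t$ has norm at most $M_0\lambda^j$;*

*(ii) the derivatives of $\mathsf k_t$ and $\psi_t$ of order $i\ge1$ have norm at most $M_i$, for all $t$.*

*Then (A2) holds.*

*Proof.* Any directional derivative $\dot X$ of the path, of any order, solves $\dot X_t=\partial_X\mathsf k_t\,\dot X_{t-1}+f_t$. The forcing $f_t$ is a sum of derivatives of $\mathsf k_t$ applied to the directions and to lower-order derivatives of the path. By (i), the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms over $t$ of $|\dot X_t|$ are at most $M_0/(1-\lambda)$ times the corresponding norms of $|f_t|$.

A unit direction in $\phi$ is a sequence bounded in $\ell^\infty$, and a unit direction in $\omega$ is a sequence bounded in $\ell^2$. By induction and Hölder's inequality, a derivative with zero, one or two directions in $\omega$ is bounded in $\ell^\infty$, $\ell^2$ or $\ell^1$ respectively, by a polynomial in the $M_i$. The same holds for $\psi_t(X_t)$. Averaging over $t$ multiplies these three bounds by $1$, $T^{-1/2}$ and $T^{-1}$. ∎

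As an illustration, consider $p$ latent log-volatilities with non-linear spill-overs, each measured with noise:
$$y_t=x_t+e_t,\qquad x_t=\phi+\rho_0x_{t-1}+A\tanh(x_{t-1})+v_t,\qquad x_0=0 .$$
The errors are standard Gaussian, $\tanh$ acts coordinatewise, $0\le\rho_0<1$, and $|A|$ is at most a fixed constant smaller than $(1-\rho_0)/2$. The matrix $A$ may be dense. Exact likelihood evaluation calls for a $p$-dimensional non-linear filter.

Take as auxiliary model the $p$ independent linear models with $A=0$, and let $\eta=(1-\rho_0)\bar y$, which is their maximum likelihood estimator up to end effects. Proposition 2 holds with constant $M_i$, and the measurement noise gives (A3). Differentiating the state recursion gives $|Dx_t|\le1/(1-\rho_0-|A|)$. Comparison with the case $A=0$ then yields
$$|I-Db|\le\frac{|A|}{1-\rho_0-|A|}+O(T^{-1}),$$
which is bounded away from one. Thus (A1)–(A3) hold on any box of fixed width, with $L$ bounded. For a product Beta prior, Theorem 1 applies with $O(\log T)$ simulations.

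One may also give each series its own unknown persistence and innovation scale, in a compact region where the recursion contracts, and add squares and lagged products to $\eta$. If the rows of $A$ have bounded $\ell^1$ norm, the $M_i$ grow at most linearly in the largest coordinate of $\omega$. Then (A2) holds with $L=\log T$. Conditions (A1) and (A3) remain to be checked for the chosen summaries.

## 5 Assessment of the simulation cost

The lower bounds already hold in the model $y_t=B\phi+e_t$, with standard Gaussian errors and $\phi\sim N(0,I_p)$. A *procedure* sees the data and knows everything except $B$. It calls the simulator at $N$ adaptively chosen parameter values, and reports a distribution for $\phi_1$. We draw $B$ at random, independently of $\phi$. The *error* is the expected total variation distance between the report and $p(\phi_1|\mathbf y,B)$.

**Theorem 3.** *Let $T\to\infty$ with $(\log T)^2\le p\le T^\alpha$. Let $W$ have $p$ columns and independent $N(0,1/p)$ entries.*

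*(i) Let $W$ be square and $B=I+(\rho/3)W$, so that $|I-B|\le\rho$ with probability tending to one. Put $C_*=9e^{11/2}$. The error of every procedure with $N\le\log T/\{8\log(C_*/\rho)\}$ tends to one.*

*(ii) Let $B=W$ have $2p$ rows, so that its singular values lie in $[1/4,3]$ with probability tending to one. The error of every procedure with $N\le p/2-1$ tends to one.*

The statements about norms are the standard bounds for Gaussian matrices (Davidson and Szarek, 2001). In (i), the auxiliary model $B=I$ has relative error $\rho$. After localization to a large box, Theorem 2 applies with $\kappa=0$, so the order $\log T$ is optimal. In (ii), the problem is equally well conditioned, but no approximation to $B$ is known.

To prove the theorem, write $B=B_0+\sigma W$ in both cases. The residuals $y_t-\bar y$ and any internal randomization are independent of $(\phi,W,\bar y)$, so we condition on them. We may let a call at $q$ return $Wq$ exactly, since this only helps the procedure. We may then take the calls $q_1,q_2,\dots$ to be orthonormal. Add one further call so that the first coordinate vector lies in their span.

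Let $\Pi_k$ project onto the span of $q_1,\dots,q_k$, and put
$$d_k=|(I-\Pi_k)\phi|,\qquad\mathcal H_k=(\bar y,Wq_1,\dots,Wq_k).$$
For each fixed value of $\bar y$, under the prior law of $W$, the answers $Wq_j$ are independent $N(0,I/p)$ vectors. Given these answers, the action of $W$ on the orthogonal complement is still Gaussian. Integrating it out, the density of $\mathcal H_k$ given $\phi$ is the product of the $N(0,I/p)$ densities of the answers and
$$N\big(\bar y;\;B_0\phi+\sigma W\Pi_k\phi,\;\tau_k^2I\big),\qquad\tau_k^2=\sigma^2d_k^2/p+1/T .\tag{8}$$

Given $\mathcal H_k$ and $(I-\Pi_k)\phi$, the vector $\Pi_k\phi$ is therefore Gaussian, with precision at most $1+|B\Pi_k|^2/\tau_k^2$. For $k=N+1$, the parameter $\phi_1$ is a linear function of this vector.

Suppose that $\sqrt T\,\tau_{N+1}\to\infty$ in probability. Then, for every fixed $c$, a draw from the reported distribution lies within $cT^{-1/2}$ of $\phi_1$ with probability tending to zero. The exact posterior concentrates within $O_P(T^{-1/2})$ of $\phi_1$, so the error tends to one. It remains to bound $d_{N+1}$ from below.

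### 5.1 Case 1: an auxiliary model is available

Compare the law of $(\phi,\mathcal H_k)$ with a reference law under which $\phi$, $\bar y\sim N(0,I)$ and the answers are independent. By (8), the likelihood ratio is at most $\tau_k^{-p}e^{|\bar y|^2/2}$.

The projection $\Pi_{k+1}$ is a function of $\mathcal H_k$. Under the reference law, $d_{k+1}^2$ is therefore $\chi^2_{p-k-1}$. For $k+1\le p/2$, the Chernoff bound shows that $d_{k+1}<x\sqrt p$ has reference probability at most $(3x)^{p-k-1}$.

Put $M=2\log(C_*/\rho)$ and $x_k=e^{-(k+1)M}$. For $k\le N$ and large $T$ we have $(k+1)(k+2)\le p/2$. Since $\sigma=\rho/3$,
$$\begin{aligned}
\Pr\big(|\bar y|^2\le9p,\ d_k\ge x_k\sqrt p,\ d_{k+1}<x_{k+1}\sqrt p\big)
&\le\Big(\frac{e^{9/2}}{\sigma x_k}\Big)^p(3x_{k+1})^{p-k-1}\\
&\le\Big(\frac{9e^{9/2}}\rho\Big)^pe^{-M\{p-(k+1)(k+2)\}}\le e^{-p}.
\end{aligned}$$
With probability tending to one, $|\bar y|^2\le9p$ and $d_0\ge x_0\sqrt p$. A union bound over $k$ then gives $\tau_{N+1}\ge\sigma e^{-(N+2)M}$. Since $NM\le\frac14\log T$, this is at least a constant multiple of $T^{-1/4}$, which proves (i).

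### 5.2 Case 2: no auxiliary model is available

Now $B_0=0$, and (8) depends on $(I-\Pi_k)\phi$ only through its length. Given $\mathcal H_k$, $\Pi_k\phi$ and $d_k$, its direction is uniform. Hence $d_{k+1}^2/d_k^2$ has the Beta$((p-k-1)/2,1/2)$ distribution, independently of $d_0,\dots,d_k$, just as it would for non-adaptive calls. It follows that $d_{N+1}^2\sim\chi^2_{p-N-1}$. Thus $\tau_{N+1}\ge1/2$ with probability tending to one, which proves (ii). ∎

## 6 Conclusions and Discussion

Under the conditions above, an inaccurate auxiliary model affects marginal inference in two separate ways. Error in its response to the parameters, measured by $\rho$, costs simulations but no asymptotic accuracy. Information lost by its summaries, measured by $\kappa$, limits agreement with the exact posterior. Neither cost carries a factor that grows with the number of parameters. In this sense the aim of Martin *et al.* (2014) is attainable, although their scalar score must be replaced.

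The results have limits. The posterior bounds are averages under the prior predictive distribution, and their constants grow as $\alpha$ or $\rho$ approaches one. The cost counts simulated data sets, each of which becomes more expensive as the model grows. The auxiliary score is evaluated at a point fixed in advance. Finally, (A2) concerns smooth simulators. It excludes discrete observations, and we have not verified it for the square-root volatility model. The procedure itself uses no derivatives, so extending the theory to these cases is a natural next step.

## Appendix: Proof of Proposition 1

We regard $J$ and $Z$ as random fields by holding their random numbers fixed as the argument varies. One observation is used repeatedly. If a point $X$ and vectors $w_1,\dots,w_i$ are independent of a field $H$, then conditioning on them gives
$$\|D^iH(X)[w_1,\dots,w_i]\|_q\le[H]_{i,q}\,\big\||w_1|\cdots|w_i|\big\|_q .$$

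**1. Accuracy of the inversion.** We show that, for all $i\ge0$ and $q$,
$$[J\circ b-\mathrm{id}]_{i,q}\lesssim\delta .\tag{9}$$
Put $c=\mathrm{id}-b$. Run the inversion with target $z=b(x)$, and let $\mathcal E_k(x)=\phi_k-x$. Then $\mathcal E_0=-c(x)$ and
$$\mathcal E_{k+1}=c(x+\mathcal E_k)-c(x)-\xi_k(x+\mathcal E_k),$$
where the $\xi_k$ are independent copies of $\xi$.

Let $\rho_1=\rho^{1/2}$ and $\rho_2=\rho^{3/4}$. For any given $q$, (2) gives $\rho+[\xi]_{1,q}\le\rho_2$ when $T$ is large. We prove by induction on $i$, for all $q$ and uniformly in $k$, that
$$[\mathcal E_k]_{i,q}\lesssim\delta+T\rho_1^k,\qquad\text{and also}\quad[\mathcal E_k]_{i,q}\lesssim1\ \text{ if }i\ge1 .$$
For $i=0$, this follows from $|\mathcal E_0|\le T$ and $\|\mathcal E_{k+1}\|_q\le\rho\|\mathcal E_k\|_q+[\xi]_{0,q}$.

For $i\ge1$, put $X=x+\mathcal E_k$. By the chain rule, $D^i\mathcal E_{k+1}[u_1,\dots,u_i]$ is the sum of:

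- the term $\{Dc(X)-D\xi_k(X)\}D^i\mathcal E_k[u_1,\dots,u_i]$, of norm at most $\rho_2[\mathcal E_k]_{i,q}$;
- the term $\{D^ic(X)-D^ic(x)\}[u_1,\dots,u_i]$, of size $\lesssim\min(1,|\mathcal E_k|)$;
- the term $-D^i\xi_k(X)[u_1,\dots,u_i]$, of norm $\lesssim\delta$;
- finitely many terms $\{D^jc(X)-D^j\xi_k(X)\}[w_1,\dots,w_j]$ with $2\le j\le i$. Each argument is one of the $u$'s or a derivative of $\mathcal E_k$ of order between $1$ and $i-1$, and at least one is of the latter kind.

Hölder's inequality and the induction hypothesis give
$$[\mathcal E_{k+1}]_{i,q}\le\rho_2[\mathcal E_k]_{i,q}+CL^C\min(1,\delta+T\rho_1^k).$$
Since $[\mathcal E_0]_{i,q}\lesssim1$ and $\rho_2<\rho_1$, both claims follow. Finally $T\rho_1^n\le T^{-1/2}\le\delta$, which proves (9).

**2. Removal of the bias.** Expand the derivatives of $b^{-1}\circ(b+\xi)$ and of $b^{-1}\circ b$ by the chain rule, and compare them term by term. Each difference is bounded by a product containing $\xi$ or one of its derivatives. Hence $[b^{-1}\circ Z-\mathrm{id}]_{i,q}\lesssim\delta$. Composing with the independent field in (9), we find that $F=J\circ Z$ satisfies
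$$[F-\mathrm{id}]_{i,q}\lesssim\delta .\tag{10}$$

For smooth $g:\mathbb R^p\to\mathbb R^r$, define $\mathcal Tg(\phi)=\mathbb Eg(F(\phi))$ and $\mathcal B=\mathcal T-\mathrm{Id}$. The same termwise comparison, now of $g\circ F$ with $g$, gives
$$\max_{0\le i\le j}\sup|D^i\mathcal Bg|\lesssim\delta\max_{1\le i\le j+1}\sup|D^ig| .\tag{11}$$
Only non-random directions are needed here, because $\mathcal Bg$ is non-random.

Take $g(\phi)=P\phi$, and set
$$g_K=\sum_{i=0}^K(-\mathcal B)^ig=\sum_{k=0}^K(-1)^k\binom{K+1}{k+1}\mathcal T^kg,\qquad m(z)=\mathbb E\,g_K(J(z)).$$
Then $m(s)=\mathbb E[P\tilde\phi\,|\,s]$. Iterating (11), and using $\delta^K\le T^{-1/2}$,
$$|\mathbb E_\phi m(s)-P\phi|=|\mathcal Tg_K(\phi)-g(\phi)|=|\mathcal B^{K+1}g(\phi)|\lesssim\delta^{K+1}\le\delta T^{-1/2}.\tag{12}$$

**3. Linearization.** By (11), every derivative of $g_K-g$ has norm $\lesssim\delta$. With (9), this gives $|D(m\circ b)-P|\lesssim\delta$ and $|D^2(m\circ b)|\lesssim\delta$. Therefore
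$$|Dm(b(\phi))-\Gamma(\phi)'|\lesssim\delta,\qquad\sup|D^2m|\lesssim1 .$$
It follows that the derivative of $m(b+\xi)-\Gamma'\xi$ with respect to $(\omega,G)$ has norm $\lesssim(\delta+|\xi|)(|D_\omega\eta|+\varepsilon)$. By (1), (2) and (A2),
$$\|m(Z(\phi))-\mathbb Em(Z(\phi))-\Gamma(\phi)'\xi\|_q\lesssim\delta T^{-1/2}.\tag{13}$$
Together with (12), this proves the first assertion. The same argument gives (13) for $m_0(z)=\mathbb E\,PJ(z)$.

**4. Monte Carlo error.** Let $f$ be real and $1$-Lipschitz. By (1), $f(Z(x))$ differs from its mean by $\lesssim T^{-1/2}$ in $L^q$, uniformly in $x$.

The same is true of $f(J(z))$, uniformly in $z$. Indeed, consider two inversion paths with the same target and the same random numbers. Their expected distance contracts by the factor $\rho_2$ at each step. Thus $\mathbb E[f(\phi_n)|\phi_{k+1}]$ is a $\rho_2^{n-k-1}$-Lipschitz function of $\phi_{k+1}$. By (1), the corresponding martingale increment has $L^q$ norm $\lesssim\rho_2^{n-k-1}T^{-1/2}$, and these bounds sum to $\lesssim T^{-1/2}$.

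Given $s$, the point $\phi^{(k)}$ is produced by $2k+1$ successive applications of $J$ or $Z$. By (9) and (A2), the conditional mean of $P\phi^{(k)}$ after each application is a Lipschitz function of the current point, with constant $\lesssim1$. Hence $P\phi^{(k)}$ differs from its conditional mean given $s$ by $\lesssim T^{-1/2}$ in $L^q$. Averaging $R$ conditionally independent repetitions proves the second assertion.

**5. The covariance estimate.** Condition on $\hat\phi$. By part 4, the centred vectors $P\Delta$ and $P\Delta_*$ have $L^4$ norms $\lesssim T^{-1/2}$. They are independent given $(Z_1,Z_2)$, with common conditional mean $m_0(Z_1)-m_0(Z_2)$. Therefore
$$\mathbb E[P\hat VP'\,|\,\hat\phi]=\operatorname{Cov}\{m_0(Z(\hat\phi))\,|\,\hat\phi\},$$
and $P\hat VP'$ differs from this matrix by $\lesssim T^{-1}R^{-1/2}$ in $L^2$. By (13) and (2), the matrix differs from $V(\hat\phi)/T$ by $\lesssim\delta/T$. Finally, $\hat\phi$ has the law of $F(\phi)$, so (10) gives $\|V(\hat\phi)-V(\phi)\|_2\lesssim\delta$. This proves the third assertion. ∎
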